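\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\case}[1]{\vspace{3mm}\noindent\textsc{#1}}
\newcommand{\eop}{\hfill$\square$}

\title{The $n+3$ orbits of simple cubic variance functions in $\R^n$: a proof by determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muriel Casalis has sorted the simple quadratic variance functions on $\R^n$ into $2n+4$ types. By a theorem of Hassairi and Letac \cite{HL}, these types generate exactly $n+3$ orbits under $GL(n+1,\R)$. We give a short proof for all $n\geq 1$. Two explicit matrices make the identifications between types, and the real factors of the homogenized determinant of the variance function separate the orbits.

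\vspace{4mm}\noindent\textit{Keywords}: Action of $GL(n+1,\R)$, generalized variance, natural exponential families, variance functions.
\end{abstract}

\section{Introduction}

\subsection{Description}

On the real line, Carl Morris \cite{Morris} found six types of natural exponential families with a quadratic variance function. The group $GL(2,\R)$ carries them into the cubic families of Letac and Mora \cite{LM}, where they generate four orbits. These are recognized from the roots of the binary cubic $t^3V(x/t)$: there are one, two or three distinct roots, all real, or else there is a non real one.

In $\R^n$ the six types become the $2n+4$ simple quadratic types of Casalis \cite{Casalis}. Their images under the action of $G=GL(n+1,\R)$, introduced by Abdelhamid Hassairi \cite{H92}, are the simple cubic variance functions. That there are $n+3$ orbits is stated in the note \cite{H93}, of which we have seen only the abstract. A detailed proof is given by Hassairi and G\'erard Letac in \cite[Theorem 5.4]{HL}. It factorizes the elements of $G$ by a discussion of several cases (Proposition 5.1 there) and proves a lemma on permutations (Proposition 5.3). It then determines, type after type, the elements of $G$ which create no term of degree three, and reduces the resulting matrices to the list of Casalis.

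We avoid all these steps by showing that the one dimensional argument works in every dimension. The binary cubic is replaced by
$$P_V(x,t)=t^{n+2}\det V(x/t),\qquad (x,t)\in\R^n\times\R,$$
on which $G$ acts, up to a constant, by linear changes of variables. For the Casalis types, either $P_V$ is a product of real linear forms defining $1,2,\ldots,n+1$ or $n+2$ distinct hyperplanes, or it is not such a product. These $n+3$ possibilities are the $n+3$ orbits.

The ingredients have a history. The generalized variance $\det V$ is studied for instance in \cite{Casalis,KS,H99}, and we claim no novelty for its values on the Casalis types. Its transformation rule, with the exponent $n+2$, is written for a subgroup of $G$ by Marwa Hamza and Hassairi \cite[proof of Proposition 3.1]{HH}, who derive a Monge--Amp\`ere equation from it. Binary cubics are used for $n=1$ in \cite[Section 4.2]{HL}. Of our two matrices, the first extends the reciprocity of \cite{LM} and the second is already used in \cite{HL}. Our contribution is to take the factorization of $P_V$ as an invariant of the orbit, and to link the Poisson--Gaussian types with the negative multinomial--gamma types by a single exchange of coordinates.

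\subsection{Contents}

Section 1.3 fixes the vocabulary. Section 2 defines the action of $G$ and constructs the invariant. Section 3 proves the theorem, using no result of \cite{HL}. Section 4 is not needed for that proof. It shows in a few lines that simple cubic variance functions are polynomials of degree at most three, and it gives a counterexample, for $n\geq 2$, to the `if' part of another statement of \cite{HL}, about families on $\N^n$.

\subsection{Basics on variance functions}

Vectors are columns, $(e_1,\ldots,e_n)$ is the canonical basis of $\R^n$, $\one=e_1+\cdots+e_n$ and $D(m)=\diag(m_1,\ldots,m_n)$.

Let $\mu$ be a positive measure on $\R^n$, carried by no affine hyperplane. Assume that the set where $k_\mu(\theta)=\log\int e^{\theta^Tx}\mu(dx)$ is finite has a non empty interior $\Theta$. The probabilities $e^{\theta^Tx-k_\mu(\theta)}\mu(dx)$, for $\theta\in\Theta$, form a natural exponential family. Its domain of the means is the connected open set $M=k_\mu'(\Theta)$. Its variance function is the real-analytic map $V$ defined on $M$ by $V(k_\mu'(\theta))=k_\mu''(\theta)$. We write $(V,M)$ when the domain matters. If $\lambda>0$ and $\lambda k_\mu=k_\nu$ for some $\nu$, the family generated by $\nu$ is called a Jorgensen power of the first one, and its variance function is $(\lambda V(m/\lambda),\lambda M)$.

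\section{The action of $G$ and its invariant}

\subsection{The homography and its Jacobian}

For $g=\begin{bmatrix}A&b\\c^T&d\end{bmatrix}$ in $G$, with $A$ of order $n$, put $\ell_g(m)=c^Tm+d$ and $h_g(m)=(Am+b)/\ell_g(m)$. Thus
\begin{equation}\label{LIFT}
g\begin{pmatrix}m\\1\end{pmatrix}=\ell_g(m)\begin{pmatrix}h_g(m)\\1\end{pmatrix}.
\end{equation}
When $g$ and $m$ are understood, we write $\ell$, $h$, $h'$ for $\ell_g(m)$, $h_g(m)$ and the Jacobian matrix $h_g'(m)$. Differentiating $\ell h=Am+b$ gives
\begin{equation}\label{DIFF}
\ell h'=A-hc^T,
\end{equation}
and therefore
\begin{equation}\label{BLOCK}
g\begin{bmatrix}I_n&m\\0&1\end{bmatrix}=\begin{bmatrix}A&\ell h\\c^T&\ell\end{bmatrix}=\begin{bmatrix}I_n&h\\0&1\end{bmatrix}\begin{bmatrix}\ell h'&0\\c^T&\ell\end{bmatrix}.
\end{equation}
Taking determinants we get the classical formula
\begin{equation}\label{JAC}
\det h'=\ell^{-n-1}\det g.
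\end{equation}

\subsection{The transformation $T_g$ and the $G$-orbits}

Let $V(m)$ be a symmetric matrix of order $n$ whose entries are rational functions of $m$. Another such matrix is defined by
\begin{equation}\label{TG}
T_g(V)(m)=\frac{1}{\ell}\,(h')^{-1}\,V(h)\,\big((h')^{-1}\big)^T.
\end{equation}
From \eqref{LIFT} we have $h_{g_1g}=h_{g_1}\circ h_g$ and $\ell_{g_1g}=(\ell_{g_1}\circ h_g)\,\ell_g$. The chain rule then gives $T_g\circ T_{g_1}=T_{g_1g}$.

\head{Definition 2.1.} Let $(V,M)$ be a variance function with rational entries. Its $G$-orbit is the set of variance functions $W$ which, for some $g\in G$, coincide with $T_g(V)$ on a non empty open set where $\ell_g>0$ and $h_g\in M$.

\vspace{4mm}
This is the notion used in \cite{HL}. Since $W$ is real-analytic on a connected set, it is then rational, and $W=T_g(V)$ is an identity between rational matrices.

Suppose that two such variance functions $(V,M)$ and $(V_1,M_1)$ satisfy, for some $g\in G$,
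\begin{equation}\label{SAME}
V_1=T_g(V),\qquad \ell_g>0\ \text{ on }M_1,\qquad h_g(M_1)=M.
\end{equation}
By the composition rules above, the orbit of $V_1$ is contained in the orbit of $V$. By the same rules, \eqref{SAME} still holds when the two functions are exchanged and $g$ is replaced by $g^{-1}$. Hence \eqref{SAME} implies that the two orbits are equal.

\subsection{The homogenized determinant}

\head{Definition 2.2.} For a symmetric rational matrix $V$ we set
$$P_V(x,t)=t^{n+2}\det V(x/t).$$
If $P_V$ is a product of non zero real linear forms on $\R^{n+1}$, then $\rho(V)$ is the number of distinct hyperplanes defined by these forms. Otherwise $\rho(V)=0$.

\vspace{4mm}
Unique factorization of polynomials makes $\rho(V)$ well defined.

\head{Proposition 2.1.} For all $g\in G$ we have
\begin{equation}\label{KEY}
\boxed{P_{T_g(V)}=(\det g)^{-2}\,P_V\circ g}
\end{equation}
and consequently $\rho(T_g(V))=\rho(V)$.

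\head{Proof.} Both sides of \eqref{KEY} are homogeneous of degree $n+2$, so we may take $(x,t)=(m,1)$. By \eqref{TG} and \eqref{JAC},
$$\det T_g(V)(m)=\frac{\det V(h)}{\ell^{n}(\det h')^{2}}=\frac{\ell^{n+2}\det V(h)}{(\det g)^2}=\frac{P_V(\ell h,\ell)}{(\det g)^2},$$
which is \eqref{KEY} because of \eqref{LIFT}. An invertible linear change of variables sends linear forms to linear forms and distinct hyperplanes to distinct hyperplanes, and so does its inverse. This proves the statement about $\rho$.\eop

\section{The $G$-orbits of the Casalis types}

\subsection{The $2n+4$ types}

A variance function is \textit{simple quadratic} if it has the form $amm^T+B(m)+C$, with $a$ real, $B$ linear and $C$ constant. It is \textit{simple cubic} if it lies in the $G$-orbit of a simple quadratic one. Here are the representatives of the Casalis types, in the notation of \cite{HL}.

\begin{itemize}
\item Poisson--Gaussian, for $k=0,\ldots,n$, on $(0,\infty)^k\times\R^{n-k}$:
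$$V_{I,k}(m)=\diag(m_1,\ldots,m_k,1,\ldots,1).$$
\item Multinomial, on the open simplex $\{m\in(0,\infty)^n;\ \one^Tm<1\}$:
$$V_{II}(m)=D(m)-mm^T.$$
\item Negative multinomial, on $(0,\infty)^n$:
$$V_{III}(m)=D(m)+mm^T.$$
\item Negative multinomial--gamma, for $k=1,\ldots,n$, on $(0,\infty)^k\times\R^{n-k}$:
$$V_{IV,k}(m)=mm^T+\diag(0,m_2,\ldots,m_k,m_1,\ldots,m_1).$$
\item Hyperbolic, on $(0,\infty)^{n-1}\times\R$, with $\sigma=1+m_1+\cdots+m_{n-1}$:
$$V_V(m)=mm^T+\diag(m_1,\ldots,m_{n-1},\sigma).$$
\end{itemize}

\subsection{The theorem of the $n+3$ orbits}

The following statement is Theorem 5.4 of \cite{HL}.

\head{Theorem 3.1.} Let $n\geq 1$.
\begin{enumerate}
\item For $k=1,\ldots,n$, the functions $V_{I,k}$ and $V_{IV,k}$ have the same $G$-orbit.
\item The functions $V_{II}$ and $V_{III}$ have the same $G$-orbit.
\item The $n+3$ $G$-orbits of $V_{I,0},\ldots,V_{I,n},V_{II},V_V$ are pairwise disjoint.
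\end{enumerate}

\head{Proof.} For parts 1 and 2 we exhibit a $g$ satisfying \eqref{SAME}. For part 3 we compute $\rho$.

\case{Part 1: the pair $(V_{I,k},V_{IV,k})$.} Let $g$ exchange the first and the last coordinates of $\R^{n+1}$. Then
$$\ell=m_1,\qquad h=\frac{1}{m_1}(1,m_2,\ldots,m_n)^T,\qquad h'=\frac{1}{m_1}\,[-h,e_2,\ldots,e_n],$$
where the last matrix is given by its columns. The map $h_g$ is an involution of $(0,\infty)^k\times\R^{n-k}$, and $\ell>0$ on this set. In particular $(h')^{-1}=h_g'(h)=m_1N$, where $N=[-m,e_2,\ldots,e_n]$. Therefore
\begin{align*}
T_g(V_{I,k})(m)&=N\,\big(m_1V_{I,k}(h)\big)\,N^T\\
&=N\diag(1,m_2,\ldots,m_k,m_1,\ldots,m_1)\,N^T\\
&=mm^T+\diag(0,m_2,\ldots,m_k,m_1,\ldots,m_1)=V_{IV,k}(m).
\end{align*}

\case{Part 2: the pair $(V_{II},V_{III})$.} Let $g=\begin{bmatrix}I_n&0\\ \one^T&1\end{bmatrix}$. Then $\ell=1+\one^Tm$ is positive on $(0,\infty)^n$, and $h=m/\ell$ maps this set onto the open simplex. By \eqref{DIFF} we have $\ell h'=I_n-h\one^T$, whose inverse is $I_n+m\one^T$. Since $V_{II}(h)=(I_n-h\one^T)D(h)$, we obtain
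\begin{align*}
T_g(V_{II})(m)&=\ell\,(I_n+m\one^T)(I_n-h\one^T)\,D(h)\,(I_n+\one m^T)\\
&=D(m)(I_n+\one m^T)=V_{III}(m).
\end{align*}

\case{Part 3: the orbits are disjoint.} For an invertible diagonal matrix $\Delta$ one has $\det(\Delta\pm mm^T)=(1\pm m^T\Delta^{-1}m)\det\Delta$. Hence
$$\det V_{II}(m)=m_1\cdots m_n(1-\one^Tm),\qquad \det V_V(m)=m_1\cdots m_{n-1}(\sigma^2+m_n^2),$$
while $\det V_{I,k}(m)=m_1\cdots m_k$. With empty products equal to $1$, this gives
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
V&P_V(x,t)&\rho(V)\\ \hline
V_{I,k}\ \ (0\leq k\leq n)&t^{n+2-k}\,x_1\cdots x_k&k+1\\
V_{II}&t\,x_1\cdots x_n\,(t-x_1-\cdots-x_n)&n+2\\
V_V&t\,x_1\cdots x_{n-1}\big((t+x_1+\cdots+x_{n-1})^2+x_n^2\big)&0
\end{array}$$
In the last line, the sum of the squares of two independent linear forms is irreducible over $\R$, which is why $\rho=0$. The $n+3$ values of $\rho$ are distinct, and $\rho$ is constant on each orbit by Proposition 2.1.\eop

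\vspace{4mm}
The completeness of the list of Section 3.1 has not been used so far. It is the theorem of Casalis \cite{Casalis}: every simple quadratic family on $\R^n$ is the image, by an affine isomorphism, of a Jorgensen power of one of these $2n+4$ families. As in \cite{HL}, it turns Theorem 3.1 into a count of all the orbits.

\head{Corollary 3.2.} The simple cubic variance functions on $\R^n$ form exactly $n+3$ $G$-orbits. Such a function $W$ lies in the orbit of $V_V$ if $\rho(W)=0$, of $V_{I,k}$ if $\rho(W)=k+1$ with $0\leq k\leq n$, and of $V_{II}$ if $\rho(W)=n+2$.

\head{Proof.} Affine images and Jorgensen powers are instances of \eqref{SAME}, with $c=0$ and $d>0$. By the theorem of Casalis, $W$ therefore lies in the orbit of a function of Section 3.1. Theorem 3.1 and the table give the result.\eop

\head{Example.} For $n=1$, the variance functions
$$m^3,\qquad m(1+m)^2,\qquad m(1+m)(1+2m),\qquad m(1+m^2)$$
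are those of the inverse Gaussian, Abel, Tak\'acs and strict arcsine families of \cite{LM}. They give $\rho=1,2,3,0$. Thus they belong respectively to the Gaussian, Poisson, binomial and hyperbolic orbits.

\section{Two complements}

\subsection{The degree of a simple cubic variance function}

The factorization of the elements of $G$ is used in \cite{HL} for a second purpose, namely Theorem 5.2 there, which justifies the word `cubic'. It can be avoided for this result too.

\head{Proposition 4.1.} If $V(m)=amm^T+B(m)+C$ is simple quadratic and $g\in G$, then the entries of $T_g(V)$ are polynomials of degree at most $3$.

\head{Proof.} Introduce the matrices
$$Q(m)=[\,I_n,\,-m\,],\qquad S(x,t)=\begin{bmatrix}B(x)+tC&0\\0&at\end{bmatrix}.$$
Then $S$ is linear in $(x,t)$ and $V(m)=Q(m)S(m,1)Q(m)^T$. Multiplying \eqref{BLOCK} on the left by $Q(h)$ and on the right by $\left[\begin{smallmatrix}I_n&-m\\0&1\end{smallmatrix}\right]$ gives $Q(h)g=\ell h'Q(m)$. In other words $(h')^{-1}Q(h)=\ell\,Q(m)g^{-1}$. Since $\ell S(h,1)=S(Am+b,c^Tm+d)$, formula \eqref{TG} becomes
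$$T_g(V)(m)=Q(m)\,g^{-1}\,S(Am+b,\,c^Tm+d)\,(g^{-1})^T\,Q(m)^T.$$
Three factors depend on $m$, and each of them is affine in $m$.\eop

\subsection{A comment on the families concentrated on $\N^n$}

The conclusion of \cite{HL} also singles out its Theorem 6.2, which is independent of the orbit theorem. Its `if' part says that a family with variance function $(V,M)$ is concentrated on $\N^n$ under two conditions:
\begin{enumerate}
\item $M\subset(0,\infty)^n$ and $0\in\overline{M}$;
\item $V(m)^{-1}m$ has a real-analytic extension to a simply connected open set containing $M$ and $0$, with value $\one$ at $0$.
\end{enumerate}
For $n\geq 2$ this implication fails as stated. Let $v=(e_1+e_2)/2$, and let $\mu$ be the law of $X_0v+X_1e_1+\cdots+X_ne_n$, where the $X_i$ are independent Poisson variables with mean $1$. Then
$$k_\mu'(\theta)=e^{v^T\theta}v+\sum_{i=1}^ne^{\theta_i}e_i,\qquad k_\mu'(\theta+s\one)=e^sk_\mu'(\theta).$$
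Condition 1 follows, by letting $s\to-\infty$. Differentiating at $s=0$ gives $V(m)\one=m$. Thus $V(m)^{-1}m$ is the constant $\one$, and condition 2 holds on $\R^n$. However $\mu$ has an atom at $v\notin\N^n$.

\section{Conclusion}

The proof of the theorem of the $n+3$ orbits comes down to three facts:
\begin{itemize}
\item $T_g$ changes $t^{n+2}\det V(x/t)$ only by a linear substitution and a constant factor;
\item the real factors of this form take $n+3$ different patterns on the Casalis types;
\item two types with the same pattern are linked by one of two explicit matrices.
\end{itemize}
In particular, the orbit of a simple cubic variance function is read from its determinant. We have not addressed the question of deciding for which $g$ the matrix $T_g(V)$ is a variance function. It belongs to the description of the orbits that Hassairi and Letac announce for the second part of their work.

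\end{document}
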